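# Exact Minimax Risks for Recovering a Convex Edge from Noisy Tomographic Data

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62G20; 62C20; 44A12.

*Key words and phrases.* Radon transform, edge detection, support function, exact minimax constant, optimal recovery.

**Abstract**

An image with a jump along the boundary of a convex set is observed through its Radon transform in white noise of level $\sigma$. Goldenshluger and Spokoiny placed the minimax risk for the edge between the orders $\sigma^{4/5}(\ln\frac1\sigma)^{-2/5}$ and $\sigma^{4/5}(\ln\frac1\sigma)^{2/5}$. We find its exact asymptotics. In the Hausdorff distance the risk is $(C_*+o(1))\sigma^{4/5}$, with no logarithm and with $C_*$ in closed form. The pointwise risk has the smaller order $\sigma^{4/5}(\ln\frac1\sigma)^{-2/5}$, and we identify its constant through a one-dimensional minimax problem. The intensities on the two sides of the edge are unknown and need only be Hölder continuous.

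## 1 Introduction

This paper is about the best possible accuracy with which an edge can be located from noisy line integrals. The image is a function $f$ on the unit disc. It jumps across the boundary of a convex set $G$ whose radius of curvature lies between $r$ and $R$, and its Radon transform is observed in Gaussian white noise of level $\sigma$.

Candès and Donoho (2002) studied recovery of the whole image in this model. Direct recovery of the edge was taken up by Goldenshluger and Spokoiny (2004, 2006), who proposed to estimate the support function of $G$. Their upper bound, pointwise and in the Hausdorff distance, has order $\sigma^{4/5}(\ln\frac1\sigma)^{2/5}$. Their lower bound has order $\sigma^{4/5}(\ln\frac1\sigma)^{-2/5}$. We know of no sharper published bounds for these risks. Goldenshluger and Zeevi (2006) gave upper bounds for convex boundaries under blurring. The one-dimensional analogue is change-point estimation from indirect data, treated by Neumann (1997) and by Goldenshluger, Tsybakov and Zeevi (2006). The latter paper also has a logarithmic gap at degree of ill-posedness $1/2$, which is the degree of the Radon transform.

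Which logarithmic factor is the correct one? Is it the same for local and global losses, and does the normalized risk converge? We answer these questions. Let the jump be at least $a$, and let the intensities be Hölder continuous with exponent $\alpha\in(0,1]$. We prove that the minimax Hausdorff risk is asymptotic to $C_*\sigma^{4/5}$, where

$$
C_*=\Big(\frac{R-r}{2rR}\Big)^{1/5}\Big(\frac{1+\alpha}{2\alpha a^2 I}\Big)^{2/5},\qquad I=1.528\ldots, \tag{1}
$$

and $I$ is the explicit number in (6) below. The pointwise problem has asymptotically the same minimax risk as estimating the maximum of a concave function observed *directly* in white noise of level $\varepsilon$, where

$$
\varepsilon^2=\frac{5(1+\alpha)}{8\alpha a^2}\cdot\frac{\sigma^2}{\ln(1/\sigma)}. \tag{2}
$$

Thus the known upper bound improves by the factor $(\ln\frac1\sigma)^{4/5}$ pointwise and by $(\ln\frac1\sigma)^{2/5}$ in the Hausdorff distance. In both cases we obtain a lower bound with the same constant.

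The main step is to construct, from the tomographic data, a direct observation of the edge at noise level (2). A probe of a single width cannot do this. Ours pools a whole range of widths, which produces a logarithmic gain of the kind found in the "almost smooth" parametric families of Ibragimov and Has'minskii (1981). After this step the Hausdorff constant is obtained by the method of Korostelev (1993) and Donoho (1994) for regression in the uniform norm.

Section 2 sets up the problem and the tools, and Section 3 constructs the estimator. The theorems are in Section 4. Section 5 evaluates the constant in an example, and Section 6 has some remarks. All proofs are in the Appendix.

## 2 Problem formulation and preliminaries

Throughout, $\lambda=\ln(1/\sigma)$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $\mathbb L_2$. The closed disc with centre $z$ and radius $t$ is $B(z,t)$, and $u(\varphi)=(\cos\varphi,\sin\varphi)$.

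**The observation model.** Let $f\in\mathbb L_2(\mathbb R^2)$ vanish outside $B(o,1)$, and let $\mathcal Rf(s,\varphi)$ be its integral over the line $\{z:z\cdot u(\varphi)=s\}$. We observe

$$
Y(v)=\langle\mathcal Rf,v\rangle+\sigma W(v),\qquad v\in\mathbb L_2([0,1]\times[0,2\pi)),
$$

where $W$ is standard Gaussian white noise.

Estimators may use auxiliary randomization. This does not change any minimax risk. Indeed, $\cos2\varphi$ is orthogonal to every $\mathcal Rf$, so $Y(\cos 2\varphi)$ is pure noise, independent of the remaining coordinates of $Y$. From it one can generate a fresh copy of itself together with any auxiliary variables.

**Functional class.** Fix $0<r<R<\infty$, $0<\alpha\le1$, $a>0$, $H>0$, and radii $b<b'$ with $r<b\le1$. An image $f$ as above belongs to $\mathcal F$ if the following conditions hold.

(A) On $B(o,b')$ we have $f=f_0+f_1\mathbf 1_G$, where $|f_i(z)-f_i(z')|\le H|z-z'|^\alpha$ for $i=0,1$, and $|f_1|\ge a$ on $\partial G$.

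(B) The set $G\subset B(o,b)$ is compact and convex, and $o\in\operatorname{int}G$. Its support function $g(\varphi)=\max_{z\in G}z\cdot u(\varphi)$ is twice continuously differentiable, and $r\le g+g''\le R$.

This is the class of Goldenshluger and Spokoiny with the jump and the smoothness away from the edge quantified, as an exact constant requires. Taking $b=1$ covers the images $f_1\mathbf 1_G$ with $G$ anywhere in the unit disc. Taking $b'=1$ allows a background that does not vanish on the unit circle. An additional constraint $|f|\le M$ with $M>a$ changes none of our results.

The letters $c,C$ denote positive constants that do not depend on $\sigma$, on $f$ or on the direction.

**Support function of convex sets.** Let $G$ satisfy (B), and let $q(\theta)$ be the point of $\partial G$ with outer normal $u=u(\theta)$. The *frame* $(z,\theta)$ assigns coordinates $(x,y)$ to the point $z+xu'(\theta)+yu(\theta)$. We need three standard facts; see Schneider (1993).

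(i) The radius of curvature at $q(\theta)$ is $g(\theta)+g''(\theta)$, and $g'(\theta)=q(\theta)\cdot u'(\theta)$. We have $|g''|\le R+1$, and $g-\Delta$ is a support function for $0\le\Delta\le r$.

(ii) Blaschke's rolling theorem gives $B(q(\theta)-ru,r)\subset G\subset B(q(\theta)-Ru,R)$.

(iii) Let $q(\theta)$ have coordinates $(x_*,y_*)$ in a frame $(z,\theta)$. Over $|x-x_*|\le r/2$ the upper boundary of $G$ is a graph $y=\gamma(x)$. Its curvature is the derivative of $-\gamma'/\sqrt{1+\gamma'^2}$, so

$$
|\gamma'(x)|\le \frac2r|x-x_*|,\qquad \frac1R\le-\gamma''(x)\le\frac1r+C(x-x_*)^2. \tag{3}
$$

**Properties of the Radon transform.** Describe a pair of points by the line through them and their positions $t,t'$ on it. Then $dz\,dz'=|t-t'|\,dt\,dt'\,ds\,d\varphi$. For bounded $F_1,F_2$ supported in the unit disc this gives the classical identity

$$
\langle\mathcal RF_1,\mathcal RF_2\rangle=\iint\frac{F_1(z)F_2(z')}{|z-z'|}\,dz\,dz'. \tag{4}
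$$

Let $\mathsf F$ be the Fourier transform with kernel $e^{-i\xi\cdot z}$. For a function $\psi$ on the line put

$$
\mathcal E(\psi)=(2\pi)^{-2}\int|\tau|\,|\mathsf F\psi(\tau)|^2d\tau .
$$

The functional $\mathcal E^{1/2}$ is a dilation invariant seminorm, and $\mathcal E(\psi)\le\|\psi\|\,\|\psi'\|$. The first lemma is a form of filtered backprojection.

**Lemma 1** *For each compactly supported Lipschitz function $\phi$ on $\mathbb R^2$ there is $v_\phi$, linear in $\phi$, such that $\langle\mathcal Rf,v_\phi\rangle=\langle f,\phi\rangle$ for all images $f$. If $\phi=k(x)\psi(y)$ in some frame, then*

$$
\|v_\phi\|^2\le\|k\|^2\mathcal E(\psi)+\|\psi\|^2\mathcal E(k).
$$

**A direct model.** Write the range of the curvature as $[\kappa-L,\kappa+L]$, that is,

$$
\kappa=\tfrac12(1/r+1/R),\qquad L=\tfrac12(1/r-1/R).
$$

Let $\mathcal V$ consist of the $V\in\mathbb L_2(\mathbb R)$ that have an $L$-Lipschitz derivative. Under $\mathsf P_V$ we observe $dX=V(t)\,dt+dW(t)$ on $\mathbb R$, and we wish to estimate

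$$
\Lambda(V)=\max_t\{V(t)-\kappa t^2/2\}.
$$

The function in braces has second derivative in $[-1/r,-1/R]$ almost everywhere. It plays the role of a magnified edge. A *rule* is a possibly randomized estimator $T(X)$. For $\nu>0$ define

$$
\mathfrak m_\nu=\mathfrak m_\nu(r,R)=\inf_T\sup_{V\in\mathcal V}\mathsf E_V|T-\Lambda(V)|^\nu. \tag{5}
$$

Let $I$ be the infimum of $\|V\|^2$ over functions with $V(0)=1$ and a $1$-Lipschitz derivative. This is the extremal problem of Fuller (1960); see Leonov (1997) for its statistical form. Its value is

$$
I=\frac{(23\mathsf q^2-14\mathsf q+23)\sqrt{1+\mathsf q}}{15(1-\mathsf q^{5/2})},\qquad
\mathsf q=\frac1{16}\Big(3+\sqrt{33}-\sqrt{26+6\sqrt{33}}\Big)^2. \tag{6}
$$

Our proofs use only the definition of $I$ and the fact that $I>0$. Rescaling the argument and the values of $V$ gives

$$
\Omega(s):=\sup\{V(0):V\in\mathcal V,\ \|V\|\le s\}=L^{1/5}(s^2/I)^{2/5}. \tag{7}
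$$

Part (i) of the next lemma is the optimal recovery duality used by Donoho (1994).

**Lemma 2** *Let $s\ge1$.*

*(i) There is $K_s\in\mathbb L_2(\mathbb R)$ such that $|V(0)-\langle K_s,V\rangle|\le\Omega(s)-s\|K_s\|$ for all $V\in\mathcal V$.*

*(ii) Define*

$$
T_s(X)=\sup_{i\in\mathbb Z}\Big\{\int K_s(t-i)\,dX(t)-\kappa i^2/2\Big\}.
$$

*If $V\in\mathcal V$, $\|\tilde V-V\|\le1$ and $x\ge1$, then, with $C=C(r,R)$,*

$$
\mathsf P_{\tilde V}\{|T_s-\Lambda(V)|>x\Omega(s)+C\}\le Ce^{-x^2s^2/2}.
$$

The rule $T_1$ shows that $\mathfrak m_\nu<\infty$. Also $\mathfrak m_\nu>0$, because the laws $\mathsf P_V$ are mutually absolutely continuous and $\Lambda$ is not constant.

**The probe functional.** Fix a smooth probability density $\zeta$ supported in $[1,2]$. For widths $\eta<w$ with $S=\ln(w/\eta)\ge1$ put

$$
\Psi_0(y)=\min\Big\{1,\frac{\ln_+(w/|y|)}{S}\Big\},\qquad
\Psi(y)=\Psi_0(y)-\frac{w-\eta}{wS}\,\zeta(|y|/w). \tag{8}
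$$

Here $\Psi_0$ is the logarithmic cutoff of planar potential theory. The second term serves to cancel the unknown intensities. We shall integrate the image against $\Psi$ across the edge.

**Lemma 3** *(i) $\|\Psi\|^2\le Cw$ and $\mathcal E(\Psi)\le(1+CS^{-1/2})/(2S)$.*

*(ii) Let $F=F_0+F_1\mathbf 1_{(-\infty,\gamma]}$ on $[-2w,2w]$, where $F_0,F_1$ satisfy the Hölder condition in (A) and $|\gamma|\le\eta$. Then*

$$
\Big|\int F\Psi-\int_0^\gamma F_1\Big|\le Cw^{1+\alpha}.
$$

The probe therefore responds almost linearly to the position $\gamma$ of the edge, while its variance decreases like $1/S$.

## 3 Estimation procedure

Fix a direction $\theta$. We follow Le Cam's scheme of localizing with a negligible part of the data. With an auxiliary white noise $W'$, set

$$
Y_1=Y+\sigma\lambda W',\qquad Y_2=Y-\sigma\lambda^{-1}W'.
$$

These are independent observations of $\mathcal Rf$, with squared noise levels $\sigma^2(1+\lambda^2)$ and $\sigma^2(1+\lambda^{-2})$. Write $Z_i(\phi)=Y_i(v_\phi)$.

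**Localization.** As in Goldenshluger and Zeevi (2006), we move a probe inwards until it meets the set. Put $\delta_1=\sigma^{2/5}\lambda$ and $h_1=\sigma^{4/5}\lambda^3$. In the frame $(z,\theta)$ define

$$
\phi_{z,m}=\frac{\zeta(x/\delta_1)}{\delta_1}\cdot\frac{\zeta(-y/m)-\zeta(y/m)}{m}.
$$

Among the grid points $z\in\sigma\mathbb Z^2\cap B(o,b+\sigma)$ with $|Z_1(\phi_{z,h_1})|\ge a/2$, let $\hat z$ maximize $z\cdot u(\theta)$. If there is no such point, let $\hat z=o$. Estimate the jump by $\hat J$, a point of $\{J:|J|\ge a\}$ nearest to $Z_1(\phi_{\hat z,\delta_1})$.

**Lemma 4** *For small $\sigma$ and all $f\in\mathcal F$ and $\theta$, there is an event $\mathcal A_\theta$, determined by $Y_1$, with $\mathbb P(\mathcal A_\theta^c)\le e^{-\lambda^2}$, on which*

$$
|\hat z\cdot u(\theta)-g(\theta)|\le2h_1,\qquad|\hat z-q(\theta)|\le C\sqrt{h_1},\qquad|\hat J-f_1(q(\theta))|\le Ch_1^{\alpha/2}.
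$$

**Passage to the direct model.** With $\varepsilon$ from (2), define

$$
\delta^5=(1+\lambda^{-1/4})\varepsilon^2,\quad h=\delta^2,\quad D=e^{\sqrt\lambda},\quad \eta=\sigma^{4/5}D,\quad w=\sigma^{4/(5+5\alpha)}D^{-2}.
$$

The factor $D$ grows faster than any power of $\lambda$ and more slowly than any power of $1/\sigma$. Let $\Psi$ be given by (8). Along the edge we use a slowly varying window $\chi$, chosen so that multiplying by it respects the curvature constraint:

$$
\langle t\rangle=(\lambda^4+t^2)^{1/2},\quad\beta=Lr/180,\quad\varrho(t)=\lambda^{-7}\langle t\rangle^\beta,\quad\chi=(1-\varrho)_+^3 .
$$

It vanishes outside $[-A,A]$, where $A=\lambda^{7/\beta}$. For $j\le n=\lfloor D\rfloor$ let

$$
e_j(t)=A^{-1/2}\sin\big(\pi j(t+A)/(2A)\big)\mathbf 1_{[-A,A]}(t),
$$

and let $\Pi$ be the orthogonal projection on the span of these orthonormal functions. In the frame $(\hat z,\theta)$ put $\phi_j=(\chi e_j)(x/\delta)\Psi(y)$ and

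$$
X_j=\frac{Z_2(\phi_j)}{\hat Jh\delta}+\frac\kappa2\int t^2\chi(t)e_j(t)\,dt .
$$

Given $Y_1$, the vector $(X_j)$ is Gaussian with a known covariance matrix $\Sigma$. We show below that $\Sigma\le\mathrm{Id}$. Add an auxiliary $N(0,\mathrm{Id}-\Sigma)$ vector to obtain $(X_j')$. With a further auxiliary white noise $W''$ on $\mathbb R$, define the process $X_\theta$ by

$$
\int k\,dX_\theta=\sum_{j\le n}\langle k,e_j\rangle X_j'+W''(k-\Pi k),\qquad k\in\mathbb L_2(\mathbb R).
$$

**Lemma 5** *For small $\sigma$, uniformly in $f\in\mathcal F$ and $\theta$, we have $\Sigma\le\mathrm{Id}$. Moreover, on $\mathcal A_\theta$ there are $V\in\mathcal V$ and $\tilde V\in\mathbb L_2(\mathbb R)$, determined by $f$, $\theta$ and $Y_1$, such that:*

*(i) $|g(\theta)-\hat z\cdot u(\theta)-h\Lambda(V)|\le Ch/\lambda$ and $|\Lambda(V)|\le\lambda^4$;*

*(ii) the law of $X_\theta$ given $Y_1$ is $\mathsf P_{\tilde V}$, and $\|\tilde V-V\|\le D^{-1/2}$.*

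Every rule $T$ now yields an estimator of the support function,

$$
\hat g_T(\theta)=\hat z\cdot u(\theta)+h\,[T(X_\theta)], \tag{9}
$$

where $[\,\cdot\,]$ denotes projection on $[-\lambda^4,\lambda^4]$.

## 4 Theoretical properties

**Bounds on the pointwise risk.** The first two theorems show that the tomographic problem and the direct model have the same asymptotic minimax risk.

**Theorem 1** *For every $\nu>0$ and every rule $T$,*

$$
\limsup_{\sigma\to0}\ \varepsilon^{-4\nu/5}\sup_\theta\sup_{f\in\mathcal F}\mathbb E|\hat g_T(\theta)-g(\theta)|^\nu\le\sup_{V\in\mathcal V}\mathsf E_V|T-\Lambda(V)|^\nu .
$$

*For $T=T_1$ the right-hand side is finite for all $\nu$.*

**Theorem 2** *For every $\nu>0$ and every $\theta$,*

$$
\lim_{\sigma\to0}\ \varepsilon^{-4\nu/5}\inf_{\tilde g}\sup_{f\in\mathcal F}\mathbb E|\tilde g-g(\theta)|^\nu=\mathfrak m_\nu(r,R)\in(0,\infty),
$$

*where the infimum is over all estimators.*

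In particular, the pointwise minimax rate is $\sigma^{4/5}(\ln\frac1\sigma)^{-2/5}$.

**Global accuracy measures.** For convex sets let $d_p$ be the distance between their support functions in $\mathbb L_p(d\varphi/2\pi)$. Then $d_\infty$ is the Hausdorff distance, and we use this symbol for arbitrary compact sets as well. Put

$$
N=\lceil\sigma^{-2/5}\lambda\rceil,\qquad\theta_j=2\pi j/N,\qquad s=\sqrt{2\ln N},
$$

$$
\hat G=\{z\in B(o,1):\ z\cdot u(\theta_j)\le\hat g_{T_s}(\theta_j),\ j=1,\dots,N\}.
$$

If this set is empty, let $\hat G=\{o\}$.

**Theorem 3** *With $C_*$ given by (1), for every $\nu>0$,*

$$
\lim_{\sigma\to0}\sigma^{-4\nu/5}\inf_{\tilde G}\sup_{f\in\mathcal F}\mathbb E\,d_\infty^\nu(\tilde G,G)
=\lim_{\sigma\to0}\sigma^{-4\nu/5}\sup_{f\in\mathcal F}\mathbb E\,d_\infty^\nu(\hat G,G)=C_*^\nu .
$$

For finite $p$ the rate is the pointwise one.

**Theorem 4** *For $1\le p<\infty$ and small $\sigma$,*

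$$
c\,\varepsilon^{4/5}\le\inf_{\tilde G}\sup_{f\in\mathcal F}\{\mathbb E\,d_p^p(\tilde G,G)\}^{1/p}\le C\varepsilon^{4/5}.
$$

## 5 Numerical example

Formula (6) gives $I^{-2/5}\approx0.844$. The test image of Goldenshluger and Spokoiny (2004) has a jump of $0.6$ across an ellipse with semi-axes $0.64$ and $0.47$. Its extreme radii of curvature are $r\approx0.345$ and $R\approx0.871$. For the class with these parameters, $C_*$ is about $1.24$, $1.45$ and $1.78$ when $\alpha=1$, $1/2$ and $1/4$ respectively. These are limiting values, and we report no simulations.

## 6 Concluding remarks

1. Two logarithms cancel in Theorem 3. Pooling the widths between $\eta$ and $w$ multiplies the information by a factor of order $\lambda$. Simultaneous control of about $\sigma^{-2/5}$ directions costs a factor of the same order.

2. For $\alpha=1$ the lower bounds use only images $a\mathbf 1_G$ with infinitely differentiable boundary. Hence all the theorems hold, with the same constants, for every class between this one and $\mathcal F$. Unknown Lipschitz intensities cost nothing asymptotically. Rougher intensities multiply the error by exactly $((1+\alpha)/(2\alpha))^{2/5}$, whatever the value of $H$.

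3. The pointwise constant is characterized by (5), and we do not have a closed form for it. Estimation of the extreme value of a convex function from direct data is studied by Cai, Chen and Zhu (2023).

4. The procedure uses $a$, $\alpha$, $r$ and $R$. Its tuning is designed for the limit $\sigma\to0$, and the remainder terms decrease only as powers of $1/\lambda$. Sharp adaptation and tuning for moderate noise are not treated here.

## Appendix

Throughout, $\sigma$ is sufficiently small.

### Proof of Lemma 1

For $s\in\mathbb R$ define, in the $\mathbb L_2$ sense,

$$
v(s,\varphi)=(2\pi)^{-2}\int|\tau|\,\mathsf F\phi(\tau u(\varphi))e^{i\tau s}d\tau .
$$

Both $v$ and $\mathcal Rf$ are invariant under $(s,\varphi)\mapsto(-s,\varphi+\pi)$. We may therefore integrate over $\mathbb R\times[0,\pi)$ in place of $[0,\infty)\times[0,2\pi)$. The Fourier transform of $\mathcal Rf(\cdot,\varphi)$ is $\mathsf Ff(\tau u(\varphi))$. Plancherel's formula and polar coordinates give

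$$
\langle\mathcal Rf,v\rangle=\langle f,\phi\rangle,\qquad\|v\|^2=(2\pi)^{-3}\int|\xi|\,|\mathsf F\phi(\xi)|^2d\xi<\infty .
$$

Let $v_\phi$ be the restriction of $v$ to $0\le s\le1$. This preserves the first identity and does not increase the norm. The last integral is invariant under rigid motions of $\phi$, so the bound follows from $|\xi|\le|\xi_1|+|\xi_2|$. ∎

### Proof of Lemma 2

(i) In $\mathbb L_2\times\mathbb R$, the convex set $\{(V,V(0)):V\in\mathcal V\}$ misses the open convex set $\{(U,y):\|U\|<s,\ y>\Omega(s)\}$. By separation there is $(K,k_0)\ne0$ such that

$$
k_0V(0)-\langle K,V\rangle\le k_0y-\langle K,U\rangle
$$

for all members of the two sets. Letting $y\to\infty$ shows that $k_0\ge0$. If $k_0=0$, taking $V=0$ forces $K=0$. So we may assume $k_0=1$. The infimum of the right-hand side is then $\Omega(s)-s\|K\|$. Since $\mathcal V=-\mathcal V$, this proves (i) with $K_s=K$.

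(ii) Taking $V=0$ in (i) gives $s\|K\|\le\Omega(s)$, and so $\|K\|\le\Omega(1)$. The class $\mathcal V$ is translation invariant. Hence under $\mathsf P_{\tilde V}$

$$
\Big|\int K(t-i)\,dX(t)-V(i)\Big|\le\Omega(s)-s\|K\|+\Omega(1)+\|K\|\,|\xi_i|,
$$

where each $\xi_i$ is standard normal. If $t_V$ is the maximizer in $\Lambda(V)$, then

$$
\frac{(i-t_V)^2}{2R}\le\Lambda(V)-\Big(V(i)-\frac{\kappa i^2}2\Big)\le\frac{(i-t_V)^2}{2r}.
$$

Consider the event that $|\xi_i|\le xs+(i-t_V)^2/(2R\,\Omega(1))$ for all $i$. Its complement has probability at most

$$
2e^{-x^2s^2/2}\sum_ie^{-c(i-t_V)^4}\le Ce^{-x^2s^2/2}.
$$

Note that $\Omega(s)+(x-1)s\|K\|\le x\Omega(s)$. So on this event every term in $T_s$ is at most $\Lambda(V)+x\Omega(s)+C$, and the term with $i$ nearest to $t_V$ is at least $\Lambda(V)-x\Omega(s)-C$. ∎

### Proof of Lemma 3

The function $\Psi$ is bounded by $C$, is supported in $[-2w,2w]$, and equals $1$ on $[-\eta,\eta]$. Since $\int_0^\infty\Psi_0=(w-\eta)/S$, its integral over each half-line is zero.

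(i) The bound on $\|\Psi\|$ is now clear. Put $P(y,t)=\Psi_0(\sqrt{y^2+t^2})$. In polar coordinates, $\int_{t>0}|\nabla P|^2=\pi/S$. Let $\tilde P$ be the Fourier transform of $P$ in $y$. Then

$$
|\tau|\,|\tilde P(\tau,0)|^2\le\int_0^\infty2|\tau|\,|\tilde P|\,|\partial_t\tilde P|\,dt\le\int_0^\infty\big(\tau^2|\tilde P|^2+|\partial_t\tilde P|^2\big)dt .
$$

Integration in $\tau$ gives $\mathcal E(\Psi_0)\le(2\pi)^{-1}\pi/S=1/(2S)$. By dilation invariance, the second term of $\Psi$ has $\mathcal E^{1/2}\le C/S$. The triangle inequality finishes the proof.

(ii) Since $\Psi=1$ between $0$ and $\gamma$, the difference to be bounded equals

$$
\int(F_0-F_0(0))\Psi+\int_{-\infty}^0(F_1-F_1(0))\Psi .
$$

Both terms are $O(w^{1+\alpha})$. ∎

### Proof of Lemma 4

By Lemma 1, for $m\le\delta_1$ the variance of $Z_1(\phi_{z,m})$ is at most $C\sigma^2\lambda^2/(\delta_1m^2)$. This equals $C\lambda^{-5}$ for $m=h_1$ and $C\delta_1^2\lambda^{-3}$ for $m=\delta_1$. Let $\mathcal A_\theta$ be the event that, at all grid points, these two statistics are within $a/4$ and $\delta_1$ of their respective means. Then

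$$
\mathbb P(\mathcal A_\theta^c)\le C\sigma^{-2}e^{-c\lambda^3}\le e^{-\lambda^2}.
$$

We work on $\mathcal A_\theta$ and omit the argument $\theta$.

The mean $\langle f,\phi_{z,m}\rangle$ is an average of $f$ over the lower rectangle $[\delta_1,2\delta_1]\times[-2m,-m]$, minus an average over the upper rectangle $[\delta_1,2\delta_1]\times[m,2m]$. Both rectangles lie in $B(o,b')$.

Take $m=h_1$ and a grid point within $\sigma$ of $q$. Since $\delta_1^2+\sigma=o(h_1)$, the lower rectangle lies in the inner rolling disc and the upper one misses $G$. The mean is $f_1(q)+o(1)$, so this point passes the threshold. Hence $\hat z\cdot u\ge g-\sigma$.

If both rectangles miss $G$, the mean is $o(1)$ and the point fails the threshold. So one of the rectangles at $\hat z$ contains a point $z'\in G$. It follows that $\hat z\cdot u\le g+2h_1$ and $(q-z')\cdot u\le3h_1$. The outer rolling disc gives

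$$
|z'-q|^2\le2R\,(q-z')\cdot u\le6Rh_1 .
$$

As $\delta_1\le\sqrt{h_1}$, the first two claims follow.

Now take $z=\hat z$ and $m=\delta_1$. Both rectangles are within $C\sqrt{h_1}$ of $q$. They lie on opposite sides of the supporting line, at distance at least $\delta_1-2h_1$ from it. Since $h_1=o(\delta_1)$, the lower one lies in the inner rolling disc. The mean is therefore $f_1(q)+O(h_1^{\alpha/2})$. Because $|f_1(q)|\ge a$, passing to $\hat J$ at most doubles the error. ∎

### Proof of Lemma 5

*Covariance.* Let $e$ be a unit vector in the span of $e_1,\dots,e_n$, and put $k(x)=(\chi e)(x/\delta)$. We have $\|e'\|\le Cn$ and $|\chi'|\le3$. Thus $\|k\|^2\le\delta$ and $\mathcal E(k)\le Cn$. By Lemmas 1 and 3 and the bound $|\hat J|\ge a$, the quadratic form of $\Sigma$ at $e$ is at most

$$
\frac{\sigma^2(1+\lambda^{-2})}{a^2\delta^5}\Big(\frac{1+CS^{-1/2}}{2S}+\frac{Cnw}{\delta}\Big).
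$$

Here $S=\frac{4\alpha}{5(1+\alpha)}\lambda-3\sqrt\lambda$, and $nw/\delta\le C\lambda/D$ because $\alpha\le1$. By (2), the last display is at most

$$
(1+C\lambda^{-1/2})/(1+\lambda^{-1/4})\le1.
$$

*Construction of $V$.* Work on $\mathcal A_\theta$, in the frame $(\hat z,\theta)$. With $\gamma$ as in (3), put for $|t|\le A$

$$
U(t)=\gamma(\delta t)/h,\qquad V_0(t)=U(t)+\kappa t^2/2,\qquad t_*=x_*/\delta .
$$

Then $hU(t_*)=g(\theta)-\hat z\cdot u(\theta)$. Lemma 4 gives $|t_*|\le C\lambda^{17/10}$ and $|U(t_*)|\le C\lambda^{17/5}$. In particular $|t-t_*|\le2\langle t\rangle$. From (3) and $r<1$ we obtain

$$
|V_0|\le\frac6r\langle t\rangle^2,\qquad|V_0'|\le\frac6r\langle t\rangle,\qquad|V_0''|\le L+C\delta^2A^2 .
$$

Let $V=\chi V_0$, extended by zero. This is a twice continuously differentiable function with compact support. We have $|\varrho'|\le\beta\varrho/\langle t\rangle$ and $|\varrho''|\le\beta\varrho/\langle t\rangle^2$. So, where $\varrho\le1$,

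$$
\chi\le1-\varrho,\qquad|\chi'|\le3\beta\varrho/\langle t\rangle,\qquad|\chi''|\le9\beta\varrho/\langle t\rangle^2 .
$$

Therefore

$$
|V''|\le(1-\varrho)L+C\delta^2A^2+90\beta\varrho/r=L-L\varrho/2+C\delta^2A^2\le L,
$$

because $\varrho\ge\lambda^{-7}$. Thus $V\in\mathcal V$.

*Proof of (i).* For $|t|\le\lambda^2$ we have $|V-V_0|\le3\varrho|V_0|\le C/\lambda$. On this interval the concave function $V-\kappa t^2/2$ is thus within $C/\lambda$ of $U$. The function $U$ is maximal at $t_*$, and $U(t_*\pm1)\le U(t_*)-1/(2R)$. By concavity, the maximum defining $\Lambda(V)$ is attained in $[t_*-1,t_*+1]$. Hence $|\Lambda(V)-U(t_*)|\le C/\lambda$, which proves (i).

*Proof of (ii).* The rectangle $|x|\le A\delta$, $|y|\le2w$ lies in $B(o,b')$. By the inner rolling disc, a point of this rectangle belongs to $G$ exactly when $y\le\gamma(x)$. Also $|\gamma(x)|\le ChA^2\le\eta$. For $y$ between $0$ and $\gamma(x)$, condition (A) and Lemma 4 give $|f_1(x,y)-\hat J|\le C(A\delta)^\alpha$. Put

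$$
\bar U(t)=\frac1{\hat Jh}\int f(\delta t,y)\Psi(y)\,dy .
$$

By Lemma 3(ii), for $|t|\le A$,

$$
|\bar U(t)-U(t)|\le Cw^{1+\alpha}/h+CA^2(A\delta)^\alpha\le1/D .
$$

The conditional mean of $X_j$ is $\langle V+\chi(\bar U-U),e_j\rangle$, and $(X'_j)$ has identity covariance. So $X_\theta$ has conditional law $\mathsf P_{\tilde V}$ with $\tilde V=\Pi\{V+\chi(\bar U-U)\}$. Since $V(\pm A)=0$, its sine expansion gives

$$
\|V-\Pi V\|\le\frac{2A}{\pi n}\|V'\|\le CA^{5/2}/D .
$$

Thus $\|\tilde V-V\|\le CA^{5/2}/D\le D^{-1/2}$. ∎

### Proof of Theorem 1

The error of (9) is always bounded by a constant. So $\mathcal A_\theta^c$ contributes $O(e^{-\lambda^2})=o(h^\nu)$ to the risk.

On $\mathcal A_\theta$, condition on $Y_1$ and use Lemma 5. The total variation distance between $\mathsf P_{\tilde V}$ and $\mathsf P_V$ is at most $\|\tilde V-V\|$. Projection on $[-\lambda^4,\lambda^4]$ does not increase the distance to $\Lambda(V)$. Hence

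$$
\mathsf E_{\tilde V}\big|[T]-\Lambda(V)\big|^\nu\le\mathsf E_V|T-\Lambda(V)|^\nu+(2\lambda^4)^\nu D^{-1/2},
$$

and the last term tends to zero. Moreover,

$$
|\hat g_T(\theta)-g(\theta)|/h\le\big|[T(X_\theta)]-\Lambda(V)\big|+C/\lambda .
$$

Apply $(x+y)^\nu\le(1+\iota)x^\nu+C_{\iota,\nu}\,y^\nu$ with arbitrary $\iota>0$, and recall that $h\sim\varepsilon^{4/5}$. This gives the bound. The claim about $T_1$ follows from Lemma 2(ii). ∎

### Images for the lower bounds

We perturb the edge in thin strips, as do Candès and Donoho (2002) and Goldenshluger and Spokoiny (2004). For $\alpha<1$ we also hide part of the perturbation in the background, a device from the lower bounds for indirect change-point estimation cited in the Introduction.

Fix $\theta$. Choose a smooth $\pi$-periodic function $\rho$ with values in $[r,1/\kappa]$, equal to $1/\kappa$ near $\theta$, and equal to $r$ outside a small neighbourhood of $\theta+\pi\mathbb Z$. Put

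$$
g_0(\varphi)=\frac12\int_0^\pi\rho(\varphi+t)\sin t\,dt .
$$

Then $g_0+g_0''=\rho$, and $r\le g_0<b$ if the neighbourhood is small enough. So $g_0$ is the support function of a set $G_0$ satisfying (B), whose boundary contains a circular arc of curvature $\kappa$. Let $\Theta$ be a closed interval around $\theta$ of normal directions interior to this arc.

In the lower bounds, $h$, $\delta$ and $w$ are redefined. We choose $h=h(\sigma)$ later, subject to $\ln(1/h)\sim\frac45\lambda$, and set

$$
\delta=\sqrt h,\qquad w=\lambda h^{1/(1+\alpha)}\ \text{ if }\alpha<1,\qquad w=\delta\ \text{ if }\alpha=1 .
$$

In both cases $w\le\delta$ and $\ln(w/h)\sim\frac{4\alpha}{5(1+\alpha)}\lambda$. Put $\zeta_w(y)=\zeta(y/w)/w$ if $\alpha<1$, and $\zeta_w=0$ if $\alpha=1$.

Let $\mathcal V_0$ consist of the smooth compactly supported $V$ with $\sup|V''|<L$. This set is $\mathbb L_2$-dense in $\mathcal V$. Indeed, each $V\in\mathcal V$ is bounded by (7), and hence so is $V'$. It then suffices to multiply $V$ by a widely dilated cutoff and by a constant slightly below one, and to mollify. Applying (7) to translates of $\pm(V_1-V_2)/2$ also gives

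$$
\sup|V_1-V_2|\le2\,\Omega(\|V_1-V_2\|/2),\qquad V_1,V_2\in\mathcal V. \tag{10}
$$

For $\vartheta\in\Theta$, use the frame with direction $\vartheta$ centred at the corresponding support point of $G_0$. In it the arc is $\gamma_0(x)=\sqrt{\kappa^{-2}-x^2}-1/\kappa$. For fixed $V\in\mathcal V_0$, let $G_V$ be obtained by replacing $\gamma_0$ with $\gamma_V(x)=\gamma_0(x)+hV(x/\delta)$. Define

$$
f_V=a\mathbf 1_{G_V}-a\,hV(x/\delta)\,\zeta_w(y).
$$

From now on constants may depend on the fixed functions $V$.

The new curvature is $\kappa-V''(x/\delta)+O(h)\in[1/R,1/r]$, so $G_V$ satisfies (B). The background term is $O(h/w)$ and has gradient $O(h/w^2)$. For $\alpha<1$ its Hölder constant is therefore $O(h/w^{1+\alpha})=o(1)$, and for $\alpha=1$ it vanishes. Hence $f_V\in\mathcal F$, and $|f_V|\le a+o(1)$. Since $\gamma_0(x)=-\kappa x^2/2+O(x^4)$, the support function of $G_V$ satisfies

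$$
g_V(\vartheta)=g_0(\vartheta)+h\Lambda(V)+O(h^2). \tag{11}
$$

**Lemma 6** *For fixed $V_1,V_2\in\mathcal V_0$,*

$$
\sigma^{-2}\|\mathcal R(f_{V_1}-f_{V_2})\|^2=h^{5/2}\varepsilon^{-2}\big(\|V_1-V_2\|^2+o(1)\big).
$$

*Proof.* Put $U=V_1-V_2$ and $F=(f_{V_1}-f_{V_2})/a$. Then

$$
F(x,y)=hU(x/\delta)\{\pi_x(y)-\zeta_w(y)\},
$$

where $\pi_x$ is the uniform density between the two graphs, and $F=0$ where the graphs coincide. The term containing $\pi_x$ has modulus at most one and is supported in $|x|\le C\delta$, $|y|\le Ch$. Expand the integral (4), and split it according to $\tau=|x-x'|$.

(a) *Terms containing $\zeta_w$, with $\tau\le w$.* Uniformly in $y$,

$$
\int\frac{\zeta_w(y')\,dy'}{\sqrt{\tau^2+(y-y')^2}}\le\frac Cw\operatorname{arsinh}\frac w\tau .
$$

The integral of the right-hand side over $0<\tau\le w$ is a constant. These terms contribute $O(h^2\delta)$.

(b) *The term $\pi_x\pi_{x'}$, with $\tau\le h$.* It is at most $Ch\delta\int_{|z|\le Ch}|z|^{-1}dz=O(h^2\delta)$.

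(c) *The term $\pi_x\pi_{x'}$, with $h<\tau\le w$.* The kernel equals $1/\tau+O(h^2/\tau^3)$, and $U(x'/\delta)=U(x/\delta)+O(\tau/\delta)$. Since $w\le\delta$, the contribution is

$$
2h^2\delta\|U\|^2\ln(w/h)+O(h^2\delta).
$$

(d) *All terms, with $\tau>w$.* If $\alpha<1$, then $\int F(x,y)\,dy=0$ for each $x$. We may subtract $1/\tau$ from the kernel, which leaves $O(w^2/\tau^3)$. If $\alpha=1$, the kernel is at most $1/\delta$, and $\int|F|=O(h\delta)$. Either way the contribution is $O(h^2\delta)$.

Finally, $2a^2\ln(w/h)/\sigma^2\sim\varepsilon^{-2}$ by (2). ∎

### Proof of Theorem 2

The upper bound follows from Theorem 1 by taking the infimum over $T$.

For the lower bound we use the asymptotic representation theorem (van der Vaart 1998, Theorem 9.3). It applies when a sequence of experiments converges to a dominated experiment, in the sense of the finite-dimensional laws of likelihood ratios. It states that if a sequence of statistics converges in law under every parameter, then the limit laws are those of one randomized statistic in the limit experiment.

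Take $\vartheta=\theta$ and $h=\varepsilon^{4/5}$. Let $\mathcal V_1\subset\mathcal V_0$ be countable and dense in $\mathcal V$. In a Gaussian shift model the log-likelihood ratios are jointly Gaussian. Their means and covariances are determined, by polarization, by the pairwise distances between the signals. So by Lemma 6 the experiments generated by $\{f_V:V\in\mathcal V_1\}$ converge to $\{\mathsf P_V:V\in\mathcal V_1\}$, which is dominated by $\mathsf P_0$.

Suppose that along a sequence $\sigma\to0$ the normalized maximal risks of some estimators $\tilde g$ tend to $\mathfrak r<\infty$. By (11), the statistics $(\tilde g-g_0(\theta))/h$ are tight under each $V\in\mathcal V_1$. Along a diagonal subsequence they converge in law under all these $V$. The representation theorem, (11) and Fatou's lemma give a rule $T$ with

$$
\mathsf E_V|T-\Lambda(V)|^\nu\le\mathfrak r,\qquad V\in\mathcal V_1 .
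$$

For each $m$, the map $V\mapsto\mathsf E_V\min\{|T-\Lambda(V)|^\nu,m\}$ is $\mathbb L_2$-continuous on $\mathcal V$. This follows from (10) and the continuity of $\mathsf P_V$ in total variation. The map is therefore bounded by $\mathfrak r$ on all of $\mathcal V$. Letting $m\to\infty$ gives $\mathfrak m_\nu\le\mathfrak r$. ∎

### Proof of Theorem 3

*Upper bound.* Here $h$ is as in Section 3. Put

$$
\mathcal A=\bigcap_j\mathcal A_{\theta_j},\qquad\Delta=\max_j|\hat g_{T_s}(\theta_j)-g(\theta_j)|.
$$

Since $\mathbb P(\mathcal A^c)\le Ne^{-\lambda^2}$ and $d_\infty(\hat G,G)\le2$, the event $\mathcal A^c$ is negligible. Lemmas 2(ii) and 5 and a union bound give

$$
\mathbb P\big(\mathcal A\cap\{\Delta>h(x\Omega(s)+C)\}\big)\le CN^{1-x^2},\qquad x\ge1 .
$$

We have $\Omega(s)\to\infty$ and $\int_1^\infty x^{\nu-1}N^{1-x^2}dx\to0$. Hence, uniformly over $\mathcal F$,

$$
\mathbb E\,\Delta^\nu\mathbf 1_{\mathcal A}\le(1+o(1))(h\Omega(s))^\nu .
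$$

Since $s^2\sim\frac45\lambda$, formulas (2) and (7) give

$$
h\Omega(s)\sim L^{1/5}\big(\tfrac45\lambda\varepsilon^2/I\big)^{2/5}=C_*\sigma^{4/5}.
$$

It remains to pass from $\Delta$ to $d_\infty$. On $\mathcal A$ we have $\Delta\le3h\lambda^4<r$. The convex set with support function $g-\Delta$ lies in $G$ and satisfies all the constraints defining $\hat G$. So the support function of $\hat G$ is at least $g-\Delta$.

Conversely, let $z\in\hat G$. The function $z\cdot u(\varphi)-g(\varphi)$ is at most $\Delta$ at each $\theta_j$, and its second derivative is bounded by $R+2$ in modulus. It is thus at most $\Delta+CN^{-2}$ everywhere. Consequently $d_\infty(\hat G,G)\le\Delta+CN^{-2}$, and $N^{-2}=o(h)$.

*Lower bound.* Now take $h=(\frac45\lambda\varepsilon^2)^{2/5}$, so that $h\Omega(1)=C_*\sigma^{4/5}$. By density, (10) and symmetrization, there is an even $V\in\mathcal V_0$ with $\|V\|<1$ and with $V(0)>0$ as close to $\Omega(1)$ as we wish.

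Choose directions $\vartheta_1,\dots,\vartheta_m\in\Theta$, spaced by a large fixed multiple of $\delta$, with $m\asymp1/\delta$. For $\omega\in\{-1,1\}^m$, apply the perturbation $\omega_jV$ at $\vartheta_j$ for every $j$. The supports of these perturbations are at distance at least $\delta$ from one another. The same bounds on curvature, background and gradient therefore hold, and the resulting image $f_\omega$ belongs to $\mathcal F$.

Each local graph is even and concave, so it is maximal at $x=0$. The support function $g_\omega$ of the resulting set $G_\omega$ thus satisfies

$$
(g_\omega-g_0)(\vartheta_j)=\omega_jhV(0),\qquad(g_\omega-g_0)'(\vartheta_j)=0 . \tag{12}
$$

Distinct sets $G_\omega$ are at Hausdorff distance at least $2hV(0)$. An estimate with error less than $hV(0)$ therefore identifies $\omega$.

Let $\mu_j$ be the change in $\sigma^{-1}\mathcal Rf_\omega$ when $\omega_j$ goes from $-1$ to $1$. It does not depend on the other signs. By (4), its norm does not depend on $j$. Lemma 6 and the relation $2\ln m\sim\frac45\lambda$ give

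$$
\|\mu_j\|/2\sim\|V\|\sqrt{2\ln m}. \tag{13}
$$

Each perturbation has $\mathbb L_1$-norm $O(h\delta)$. For $i\ne j$, identity (4) then yields

$$
|\langle\mu_i,\mu_j\rangle|\le Ch^2\delta/\sigma^2\le C .
$$

Under the uniform prior on $\omega$, maximum likelihood maximizes the probability of identifying $\omega$. It succeeds only if no single change of sign increases the likelihood, that is, only if

$$
\xi_j:=-\omega_jW(\mu_j)/\|\mu_j\|\le\|\mu_j\|/2\qquad\text{for all }j .
$$

Given $\omega$, the $\xi_j$ are jointly Gaussian and standard, with correlations at most $c_\sigma=C/\lambda$. By Slepian's inequality, raising all the correlations to $c_\sigma$ does not decrease the probability of this event. With independent standard normal variables $\xi_0',\dots,\xi_m'$, the probability is thus at most

$$
\mathbb P\Big\{\sqrt{c_\sigma}\,\xi_0'+\sqrt{1-c_\sigma}\max_{1\le j\le m}\xi_j'\le\|\mu_1\|/2\Big\}.
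$$

This tends to zero, by (13), the inequality $\|V\|<1$, and the convergence $\max_j\xi'_j/\sqrt{2\ln m}\to1$ in probability. Hence

$$
\inf_{\tilde G}\sup_{f\in\mathcal F}\mathbb P\{d_\infty(\tilde G,G)\ge hV(0)\}\to1 .
$$

Letting $V(0)\to\Omega(1)$ completes the proof. ∎

### Proof of Theorem 4

*Upper bound.* Let $\bar g$ be the periodic linear interpolation of the values $\hat g_{T_1}(\theta_j)$, $j\le N$. Interpolating $g$ itself causes an error $O(N^{-2})=o(\varepsilon^{4/5})$. So Theorem 1 gives $\mathbb E\|\bar g-g\|_p^p\le C\varepsilon^{4p/5}$.

By the Arzelà–Ascoli theorem, the sets satisfying (B) have a finite $\sigma$-net in $d_\infty$. Choose the member of the net whose support function is closest to $\bar g$ in $\mathbb L_p$. Its error is at most $2\|\bar g-g\|_p+\sigma$.

*Lower bound.* We apply Assouad's argument to the images $f_\omega$, now with $h=\varepsilon^{4/5}$. By Lemma 6, $\|\mu_j\|\le C$. By (12) and the bound on the second derivatives of support functions, there are disjoint intervals $I_j$ of length $c\delta$, centred at $\vartheta_j$, on which $\omega_j(g_\omega-g_0)\ge hV(0)/2$.

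Given a convex estimate $\tilde G$ with support function $\tilde g$, estimate $\omega_j$ by the sign of $\int_{I_j}(\tilde g-g_0)$. Each wrong sign contributes at least $ch\delta$ to $d_1(\tilde G,G_\omega)$. Under the uniform prior, even if the other signs are known, the $j$th sign is wrong with probability at least $\Phi(-\|\mu_j\|/2)\ge c$, where $\Phi$ is the standard normal distribution function. The Bayes risk in $d_1$ is therefore at least $cmh\delta\ge ch$. Since $d_p\ge d_1$, the theorem follows. ∎
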